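# The Depth of Average-Reward Planning with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, how far discovering and composing options can reduce the number of rounds of planning in the worst case. Let $H$ be the horizon of an average-reward Markov decision process (MDP), and let $B$ bound the expected number of unpredictable transitions within one horizon. We give an option-discovery algorithm that plans to constant accuracy in $O(B\log(2H/B))$ rounds. Our main result is that $\Omega(B)$ rounds are necessary. It holds unconditionally for every planner that updates tables indexed by boundedly many states and ignores how the states are numbered, even after unlimited reward-free option discovery. The hard MDPs have polynomial size, and the planner loses almost all the available reward. Thus, in general stochastic MDPs, these planners gain at most a constant factor over value iteration. We also prove an unconditional bound for monotone planners that may use the numbering, and a conditional bound for arbitrary algorithms.

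## 1 Introduction

Value iteration moves information one time step per sweep, so its number of sweeps grows with the horizon. *Options* were introduced in large part to remove this dependence (Sutton, Precup, & Singh 1999). Wan, Naik, and Sutton (2021) developed learning and planning with a given set of options for the average-reward formulation, and singled out the *discovery* of options as a main challenge. Faster planning is a standard objective for discovery (Jinnai et al. 2019, Wan & Sutton 2022). This paper asks how much faster planning can become when the agent must find the options itself.

In two cases the gain is exponential. In *prediction*, a policy's model can be squared repeatedly. In *deterministic control*, the best route between two states can be assembled from routes to and from a midpoint. Both take $O(\log H)$ rounds. Compositions of this kind underlie goal-conditioned dynamic programming (Kaelbling 1993), compositional planning with option models (Silver & Ciosek 2012), sub-goal trees (Jurgenson et al. 2020), and transitive reinforcement learning (Park et al. 2025). Park et al. leave the extension to *stochastic control* as an open problem.

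Existing negative results do not settle it. Jinnai et al. (2019) proved that choosing a best small set of options is NP-hard, which does not limit what a large set can achieve. Exact planning is P-complete (Papadimitriou & Tsitsiklis 1987), but that reduction relies on exponentially small differences in value. Interactive proofs with small-space verifiers (Fortnow & Lund 1993, Goldwasser, Kalai, & Rothblum 2015) give evidence of hardness at constant accuracy, subject to complexity assumptions. The unconditional separation of Aiello, Goldwasser, and Håstad (1990) can be read as a planning bound, but for AND/OR circuits and exponentially large trees.

We show that options can skip over predictable steps but, in general, not over chance events.

- **Theorem 1.** Options that terminate at the first unlikely transition give planning in $O(B\log(2H/B))$ rounds.
- **Theorem 2 (main result).** Planners that ignore the numbering of the states need $\Omega(B)$ rounds, whatever operations they use.
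- **Theorem 3.** Planners built from monotone operations need depth $\Omega(H)$, however they use the numbering.
- **Theorem 4.** Any efficient planner of depth $H^{1-c}$ would parallelize every polynomial-time computation.

To our knowledge, Theorems 2 and 3 are the first unconditional bounds linear in the horizon that cover hierarchical planners at constant accuracy on MDPs of polynomial size.

The proof of Theorem 2 uses local symmetries in the manner of Cai, Fürer, and Immerman (1992) and the bijections of Hella (1996). These tools have given round lower bounds for exact problems (Berkholz & Nordström 2016) and inapproximability results (Atserias & Dawar 2019). Our use of expansion follows Ben-Sasson and Wigderson (2001). The new ingredient is an MDP of polynomial size in which one wrong decision is almost impossible to repair, yet cannot be detected from few states.

## 2 Problem Setting

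An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, dynamics $p(s'\mid s,a)$, and expected rewards $r(s,a)\in[0,1]$. The *reward rate* of a stationary policy is its long-run reward per step from the worst starting state. The optimality equation is

$$
h(s)=\max_a\Big[r(s,a)-r_*+\sum_{s'}p(s'\mid s,a)\,h(s')\Big]. \tag{1}
$$

It has a solution in every unichain MDP, and $r_*$ is then the optimal reward rate (Puterman 1994).

A transition is a *surprise* if its probability is at most $1/2$. For integers $1\le B\le H$, let $\mathcal M(H,B)$ be the class of MDPs with two properties:

1. Equation (1) has a solution with $\max h-\min h\le H$.
2. Some policy $\pi_*$ attaining the maxima in (1) meets at most $B$ surprises in expectation during $H$ steps, from every state.

Deterministic MDPs have $B=1$, and $B=H$ places no restriction on the noise.

**Planners.** Values are indexed by one state, option models by two, and models of subgoal options by three. We allow any such tables. A *planner of order* $k\ge2$ stores an entry $X(\mathbf s)$ for each $\mathbf s\in\mathcal S^k$. An entry may be any object of any size.

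The planner may first select up to $K$ *landmark* states and name them, in any way that does not depend on the rewards. The initial entry of $\mathbf s$ records which coordinates are equal, their landmark names, and all probabilities $p(s_j\mid s_i,a)$. One *round* replaces every entry by

$$
X^{\rm new}(\mathbf s)\doteq F\Big(\big\{\!\!\big\{\,(X(\mathbf w))_{\mathbf w\text{ from }(\mathbf s,\mathbf u)}\;:\;\mathbf u\in\mathcal S^k\,\big\}\!\!\big\}\Big). \tag{2}
$$

Double braces denote a multiset. The tuple $\mathbf w$ runs, in a fixed order, over all ways of picking $k$ of the $2k$ coordinates of $(\mathbf s,\mathbf u)$, with repetition allowed. The function $F$ is arbitrary. It may change between rounds and depend on a shared random seed.

The planner performs any finite number of reward-free rounds at no charge. The rewards $r(s_i,\cdot)$ are then appended to the entries, and it performs $R\ge2$ more rounds. We call $R$ its *depth*. Finally, it returns a policy whose action distribution at $s$ is a function of $X(s,\ldots,s)$ and the seed.

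A constant number of rounds can carry out any of the following for all subgoals at once:

- a Bellman backup over actions or options;
- a sweep of Wan et al.'s (2021) intra-option value or model equations;
- greedy improvement or interruption of options, with ties broken uniformly or by action name;
- composition of option models.

Exact option models take $O(\log|\mathcal S|)$ rounds. Indeed, doubling gives the first $|\mathcal S|$ powers of a matrix, whose traces determine its characteristic polynomial. Inverses and spectral projectors are then known polynomials in the matrix. The same computation converts a policy over options into a stationary policy with the same state-action frequencies.

Rule (2) is a form of Weisfeiler–Leman refinement, so it also covers graph neural networks of bounded order (Morris et al. 2019). Its essential restriction is that states other than landmarks are known only through the model.

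## 3 Planning with Discovered Options

Our algorithm considers options that execute a sequence of $\ell$ actions and terminate early at a surprise. Here $\ell$ is the least power of two with $\ell\ge H/B$. Separating likely from unlikely outcomes is familiar from reduced-model planning (Pineda & Zilberstein 2014). We combine it with doubling.

Given an accuracy $\varepsilon\in(0,1)$, let $\gamma\doteq1-\varepsilon/(4H)$. If $(s,a)$ has a successor of probability above $1/2$, call it $\sigma(s,a)$ and let $g(s,a)\doteq\gamma\,p(\sigma(s,a)\mid s,a)$. Otherwise let $\sigma(s,a)\doteq s$ and $g(s,a)\doteq0$. Start from $V_0\doteq0$. Iteration $j$ computes

$$
c_j(s,a)\doteq r(s,a)+\gamma\sum_{s':\,p(s'\mid s,a)\le1/2}p(s'\mid s,a)\,V_j(s').
$$

An option is summarized by an affine map from the value at its intended endpoint to the value at its start. The algorithm builds sets of these maps and backs them up:

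$$
\begin{aligned}
\mathcal O_1(s,s')&\doteq\{z\mapsto c_j(s,a)+g(s,a)z\;:\;\sigma(s,a)=s'\},\\
\mathcal O_{2i}(s,s')&\doteq\{\phi\circ\psi\;:\;u\in\mathcal S,\ \phi\in\mathcal O_i(s,u),\ \psi\in\mathcal O_i(u,s')\},\\
V_{j+1}(s)&\doteq\max\{\phi(V_j(s'))\;:\;s'\in\mathcal S,\ \phi\in\mathcal O_\ell(s,s')\}.
\end{aligned}\tag{3}
$$

Coefficients are rounded down to a grid so that the sets have polynomial size. The output is greedy for the last value function.

**Theorem 1 (Upper bound).** *For every MDP in $\mathcal M(H,B)$, algorithm (3) returns a policy with reward rate at least $r_*-\varepsilon$. It has order $2$, uses no landmarks or reward-free rounds, does work polynomial in $|\mathcal S|,|\mathcal A|,H,1/\varepsilon$, and has depth*

$$
O\Big(B\log\frac{2H}{B}\cdot\frac1\varepsilon\log\frac2\varepsilon\Big).
$$

The parameters and proof are in Appendix A.2. When $B=H$, the algorithm is value iteration.

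## 4 A Lower Bound for Option Discovery and Planning

The linear dependence on $B$ cannot be improved by a better choice of options.

**Theorem 2 (Lower bound).** *Let $H\ge B\ge160$ and $K\ge0$ be integers, and let $\delta\in(0,1)$. There are dynamics with $O(B/\delta)$ actions and at most $(K+1)H(B/\delta)^{O(1)}$ states, and a finite family of reward functions, such that:*

1. *every resulting MDP is unichain, belongs to $\mathcal M(H,B)$, and has $r_*\ge1/2$;*
2. *for every planner of order $k$ and depth $R$, with at most $K$ landmarks and $kR\le B/40$, some reward function in the family makes the expected reward rate of its policy at most $\delta$.*

For fixed order and fixed accuracy below $1/2$, the worst-case depth of planning therefore lies between $\Omega(B)$ and $O(B\log(2H/B))$. With unrestricted noise it is $\Theta(H)$. Taking $K$ to be a large power of $H$ shows that even $|\mathcal S|^{0.99}$ landmarks do not help.

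In the hard MDP, the agent announces a number and carries it through a sparse layered graph. It is paid at the end if the number equals a target. At each step it chooses the slope of a line through its number, and the environment moves it to a random point of that line. A correct number can be kept forever, whereas a wrong number almost never becomes correct. We show that a shallow planner makes the same announcement whatever the target is. The proof is in Appendix A.3.

The same construction rules out divide-and-conquer planners of the form (2) for reaching goals in stochastic environments.

**Corollary (Goal reaching).** *Let $H\ge160$ and $\delta\in(0,1)$. There is a family of MDPs on $(H/\delta)^{O(1)}$ states, each with a goal that can be reached with certainty within $H$ steps from every state, having the following property. Take any planner whose only landmark is the goal and for which $kR\le H/40$, where $R$ counts all its rounds. On some member of the family, its policy's expected time to the goal from the initial state is at least $1/\delta$ times the optimum.*

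## 5 Planners That Use the Numbering of States

Asynchronous schedules and independently sampled backups can treat indistinguishable states differently, so they fall outside (2). We give two bounds that allow this.

Consider goal reaching with an absorbing failure state. A *monotone planner* is an acyclic network whose inputs are constants and the transition probabilities among the other states. Each gate computes an arbitrary nondecreasing function of two real arguments. The network may be random, but is chosen independently of the input. Its depth is the length of its longest path.

This class includes maxima, sums, and products of nonnegative quantities. It therefore contains value iteration, composition of option models, and midpoint recursions, on any fixed or random schedule.

**Theorem 3 (Monotone planners).** *For infinitely many $H$, there is a family of goal-reaching MDPs with $H^{O(1)}$ states and actions, all ending within $H$ steps, with the following property. Any monotone planner that estimates the optimal success probability within $1/4$, with probability at least $2/3$ on each member, has depth $\Omega(H)$.*

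For unrestricted algorithms, an unconditional bound would separate complexity classes. We instead show what a polynomial saving would imply.

**Theorem 4 (Arbitrary planners).** *Let $c\in(0,1)$. Suppose that for all $N$ and $H$ there is a randomized Boolean circuit of fan-in two, size $2^{\operatorname{polylog}N}$, and depth $H^{1-c}\operatorname{polylog}N$ with the following property. Given an $N$-bit unichain MDP in $\mathcal M(H,H)$, it returns, with probability at least $2/3$, a stationary policy with reward rate at least $r_*-1/8$. Then, for every $\delta>0$, every family of $n$-variable Boolean functions with polynomial-size circuits has circuits of size $2^{\operatorname{polylog}n}$ and depth $O(n^\delta)$.*

The reduction for Theorem 4 is a multilinear version of Goldwasser et al.'s (2015) protocol, written as an MDP. We add only the observation that it can be iterated. The proofs are in Appendices A.4 and A.5.

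## 6 Conclusions, Limitations, and Future Work

The worst-case depth of planning with options is governed by the number of surprises within a horizon. Prediction and deterministic control each admit an exponential speedup, but their combination does not. Any general guarantee that option discovery shortens planning must therefore assume something about the environment, or use a planner outside both unconditional bounds and confront Theorem 4.

Our results concern sequential rounds, not total work. They do not deny the value of options learned from earlier rewarded tasks, or of options in structured domains such as Four-Room.

Two quantitative questions remain. One is the factor $\log(2H/B)$ between Theorems 1 and 2. The other is the dependence on the number of states. Our bound is a small power of $|\mathcal S|$, whereas interior-point methods use about $\sqrt{|\mathcal S|}$ linear solves (Lee & Sidford 2014).

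## A Formal Theoretical Results and Proofs

Section A.1 develops the tool shared by Theorems 2 and 3. The remaining subsections prove the four theorems in order.

### A.1 Confined Assignments

Fix an integer $Q\ge5$ and let $T\doteq10Q+1$. Let $d=2^b\ge4T$, let $q$ be a prime in $(d,2d]$, and write $\mathbb F\doteq\mathbb F_q$.

We use a directed multigraph with layers $0,\ldots,T$. Layer $0$ is a single *root*. Every other layer has $W$ nodes, and those in layer $T$ are *leaves*. Each non-leaf $v$ has one edge for each label $i\in\{1,\ldots,d\}\subset\mathbb F$, leading to a node $v^i$ of the next layer.

Each node has two variables $\alpha_v,\beta_v\in\mathbb F$, and each edge has an equation

$$
\alpha_{v^i}-\alpha_v-i\beta_v=0. \tag{A.1}
$$

A *relation* $\lambda$ assigns a coefficient in $\mathbb F$ to every edge. Its *size* is the number of nonzero coefficients. Its *form* $\partial\lambda$ is the corresponding linear combination of the left sides of (A.1). Its *boundary* is the set of nodes having a variable with nonzero coefficient in $\partial\lambda$.

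**Lemma A.1.** *For some $W=d^{O(1)}$, there is such a graph in which every relation of size $e\le18Q$ has at least $e/9$ boundary nodes.*

*Proof.* Let $W\doteq(6T)^{10}\big((36Q)^2d\big)^{11}$, and choose every $v^i$ independently and uniformly. A given set of $s$ nodes has at most $sd$ outgoing edges. Each lands in the set with probability at most $s/W$. For $s\le36Q$, the probability that some $s$ nodes span at least $1.1s$ edges is therefore at most

$$
(2TW)^s\,(s^2d/W)^{1.1s}\le3^{-s}.
$$

These bounds sum to less than one. Fix a graph with no such set.

Take a nonzero relation of size $e\le18Q$. Its support touches $s\le36Q$ nodes, so $s\ge e/1.1$. At a touched node outside the boundary,

$$
\sum_{\text{outgoing}}i\,\lambda=0,
\qquad
\sum_{\text{incoming}}\lambda=\sum_{\text{outgoing}}\lambda .
$$

If this node has no outgoing edge in the support, it has at least two incoming ones. Let $n_2$ count such nodes, so that $2n_2\le e$.

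Otherwise it has at least two outgoing edges, because labels are nonzero. It cannot have exactly two outgoing edges and no incoming edge, because labels are distinct. Its degree in the support is thus at least three.

Let $n_1$ be the number of boundary nodes. Summing degrees gives $2e\ge3s-2n_1-n_2$. Hence

$$
2n_1\ge\Big(\frac{30}{11}-\frac52\Big)e=\frac5{22}e,
$$

and $n_1\ge e/9$. ∎

Fix this graph. Below, $U$ and $U'$ always contain the root and have at most $Q$ nodes.

Let $\Lambda(U)$ be the set of relations of size at most $9Q$ whose boundary lies in $U$. It is a vector space. Indeed, a sum of two members has size at most $18Q$ and boundary in $U$, so Lemma A.1 bounds its size by $9Q$.

Let $E(U)$ be the union of the supports of the members of $\Lambda(U)$. A uniformly random member is nonzero on each edge of $E(U)$ with probability $1-1/q\ge0.9$. Consequently,

$$
|E(U)|\le10Q<T. \tag{A.2}
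$$

Let $C(U)$ be the set of nodes connected to the root by edges of $E(U)$, ignoring direction, including the root itself.

An *assignment* on $U$ gives values to $(\alpha_v,\beta_v)$ for $v\in U$. It is *consistent* if $\partial\lambda$ vanishes on it for every $\lambda\in\Lambda(U)$. It is *confined* if it is consistent and is zero outside $C(U)$.

**Lemma A.2.**

1. *A consistent assignment satisfies (A.1) on every edge within $U$, and its restrictions are consistent.*
2. *A confined assignment is zero at every leaf in $U$.*
3. *For $U\subseteq U'$, every consistent assignment on $U$ has a consistent extension to $U'$. Every confined assignment has a confined extension.*
4. *For every $\alpha\in\mathbb F$, assigning $(\alpha,0)$ to the root alone is confined.*

*Proof.* (1) A single edge within $U$ gives a member of $\Lambda(U)$, and $\Lambda(U)$ increases with $U$.

(2) By (A.2), $C(U)$ contains no leaf.

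(3) The consistent assignments on $U'$ are the common zeros of the vector space of forms $\partial\Lambda(U')$. By linear elimination, their restrictions to $U$ are the common zeros of those forms that involve only variables of $U$. These forms are exactly $\partial\Lambda(U)$. This proves the first claim.

Now take a confined assignment and a consistent extension $\tau$ of it. Obtain $\tau'$ by setting all values outside $C(U')$ to zero. Since $C(U)\subseteq C(U')$, this is still an extension.

For $\lambda\in\Lambda(U')$, let $\lambda_C$ be its restriction to edges within $C(U')$. The supports of $\lambda_C$ and $\lambda-\lambda_C$ share no node. Hence $\lambda_C\in\Lambda(U')$, and

$$
\partial\lambda(\tau')=\partial\lambda_C(\tau)=0.
$$

Thus $\tau'$ is confined.

(4) Assigning $(\alpha,0)$ to every node satisfies all the equations (A.1). So every form involving only the root vanishes at $(\alpha,0)$. ∎

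### A.2 Theorem 1

Let $\bar H\doteq1/(1-\gamma)=4H/\varepsilon$. The number of iterations and the grid spacing are

$$
n\doteq\lceil32B/\varepsilon\rceil\,\lceil\log_2(4/\varepsilon)\rceil,
\qquad
\eta\doteq\frac{\varepsilon}{32n\ell\bar H}.
$$

Let $\mathcal T$ be the $\gamma$-discounted Bellman optimality operator. The output is greedy with respect to $\mathcal T$. We first analyze (3) without rounding.

**Monotonicity.** We have $V_{j+1}=Y_\ell$, where $Y_0\doteq V_j$ and

$$
Y_{i+1}(s)\doteq\max_a\big[c_j(s,a)+g(s,a)Y_i(\sigma(s,a))\big].
$$

Suppose $V_j\le\mathcal TV_j$, as holds for $j=0$. Then $Y_0\le Y_1=\mathcal TV_j$, so the $Y_i$ increase. In the formula for $Y_\ell$, both $V_j$ and $Y_{\ell-1}$ are at most $V_{j+1}$. Therefore $V_{j+1}\le\mathcal TV_{j+1}$.

**Value.** Follow $\pi_*$ and cut the trajectory into segments, each ending at a surprise or after $\ell$ steps. Let $\tau_j$ be the end of segment $j$. By induction, $V_j$ is at least the expected discounted reward collected in the first $j$ segments. Writing $V^{\pi_*}$ for the discounted value of $\pi_*$,

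$$
V_n(s)\ge V^{\pi_*}(s)-\bar H\,\mathbb E_s[\gamma^{\tau_n}].
$$

In any $H$ steps, at most $B+\lceil H/\ell\rceil\le2B$ segments end in expectation. Regard discounting as termination with probability $1-\gamma$ per step. The expected number of segments completed before termination is then at most $2B/(1-\gamma^H)\le16B/\varepsilon$.

By Markov's inequality, the probability of completing $\lceil32B/\varepsilon\rceil$ segments is at most $1/2$ from every state. The strong Markov property gives $\mathbb E_s[\gamma^{\tau_n}]\le\varepsilon/4$.

Let $P$ be the transition matrix of $\pi_*$. Equation (1) gives

$$
V^{\pi_*}=r_*\bar H+h-(1-\gamma)\sum_{t\ge0}\gamma^tP^{t+1}h\;\ge\;r_*\bar H-H.
$$

Hence $(1-\gamma)V_n\ge r_*-\varepsilon/2$.

**Rounding.** All maps in (3), rounded or not, are $1$-Lipschitz and send $[0,\bar H]$ into itself. One rounding changes a map by at most $2\eta\bar H$ on this interval, and each option involves fewer than $2\ell$ roundings. The exact update $V_j\mapsto V_{j+1}$ is nonexpansive in the maximum norm. The computed vector $\hat V$ therefore satisfies

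$$
\|\hat V-V_n\|_\infty\le4n\ell\eta\bar H=\varepsilon/8.
$$

Its greedy policy $\pi$ has $r_\pi+\gamma P_\pi\hat V\ge\hat V-\varepsilon/4$. Averaging under any stationary distribution of $\pi$ shows that its reward rate is at least

$$
(1-\gamma)\min_s\hat V(s)-\varepsilon/4\ge r_*-\varepsilon.
$$

Each iteration takes $\log_2\ell+O(1)$ rounds of order $2$, and each set has $O(\bar H/\eta^2)$ members. This gives the stated depth and work. ∎

### A.3 Theorem 2 and Its Corollary

Let $Q\doteq\lfloor B/40\rfloor+1$, and let $d$ be the least power of two with $d\ge4T/\delta$. Then

$$
T+2\le B/4+13\le B/2,
\qquad
Q\ge kR+1\ge2k+1.
$$

**The MDPs.** Take $J\doteq\lceil3(K+1)/\delta\rceil$ copies of the graph. There is one *hub* state, and each copy $j$ has a *start* state $s_j$. Within a copy, the states *over* a node $v$ are the triples $(v,x,y)$ with $x,y\in\mathbb F$. States over a leaf also carry a clock in $\{1,\ldots,H-T-2\}$.

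The action set is $\mathbb F$, and the transitions are as follows.

- The hub leads to a uniformly random start state.
- Action $a$ at a start state leads to $(\text{root},a,y)$, with $y$ uniform.
- Action $a$ at $(v,x,y)$, for a non-leaf $v$, leads to
$$
\big(v^i,\;x+i(y+a),\;y'\big),
$$
where $i\in\{1,\ldots,d\}$ and $y'\in\mathbb F$ are independent and uniform.
- At a leaf, the clock starts at $1$ and advances with $x,y$ unchanged. After its last value, the process returns to the hub.

There is one reward function for each $\theta\in\mathbb F^J$. It pays $1$ at states over leaves of copy $j$ that have $x=\theta_j$, and $0$ elsewhere.

Under every policy, the hub is reached within $H$ steps and then recurs every $H$ steps. The MDP is therefore unichain. Choosing $\theta_j$ at $s_j$ and $a=-y$ afterwards collects every reward, so $r_*=(H-T-2)/H\ge1/2$.

Let $h(s)$ be the largest expected sum of rewards minus $r_*$ before the next visit to the hub. This function is zero at the hub, solves (1), and takes values in $[-r_*H,(1-r_*)H]$. At most $T+2\le B$ of any $H$ consecutive transitions are random. This proves part 1.

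Suppose that $x\ne\theta_j$. Whatever the action, at most one label satisfies $x+i(y+a)=\theta_j$. Thus, under every policy,

$$
\Pr(\text{the cycle is rewarded}\mid\text{the action at }s_j\text{ is not }\theta_j)\le T/d. \tag{A.3}
$$

**Shifts.** Fix the planner's seed and landmarks, and fix a copy $j$ containing no landmark. Let $\theta'$ agree with $\theta$ except that $\theta'_j=\theta_j+\Delta$.

An assignment $\tau$ on $U$ acts on the states over $U$ in copy $j$ by

$$
\tau(v,x,y)\doteq(v,\;x+\Delta+\alpha_v,\;y+\beta_v),
$$

leaving clocks unchanged. It fixes the hub, the start states, and all other copies. We say that $\tau$ *covers* the states on which its action is defined.

All assignments below give the root the value $(-\Delta,0)$, so they fix the states over the root.

A consistent $\tau$ preserves equalities, landmark names, and transition probabilities among the states it covers. Only transitions along graph edges need checking. By (A.1), the equation $x'=x+i(y+a)$ is equivalent to

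$$
x'+\Delta+\alpha_{v^i}=(x+\Delta+\alpha_v)+i(y+\beta_v+a).
$$

If $\tau$ is confined, it also carries the rewards of $\theta$ to those of $\theta'$, by Lemma A.2(2).

**Claim 1.** *Throughout the reward-free rounds, $X(\mathbf s)=X(\tau\mathbf s)$ whenever $\tau$ is consistent and covers $\mathbf s$.*

This holds for the initial entries. Suppose it holds before a round. Restrict $\tau$ to the root and the nodes under $\mathbf s$, which leaves at most $k+1$ nodes.

Partition the states into *cells*: one for the states over each node of copy $j$, and one for all remaining states. This partitions $\mathcal S^k$ into products of $k$ cells. For each product, choose a consistent extension $\tau'$ of $\tau$ that covers it. Such an extension exists by Lemma A.2(3), since $2k+1\le Q$.

The map $\mathbf u\mapsto\tau'\mathbf u$ permutes that product. Together, these maps form a bijection of $\mathcal S^k$. By the induction hypothesis for $\tau'$, the entries read from $(\mathbf s,\mathbf u)$ equal those read from $(\tau\mathbf s,\tau'\mathbf u)$. The two multisets in (2) are therefore equal, which proves the claim.

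**Claim 2.** *Let $X_t^\theta$ be the table $t\le R$ rounds after the rewards of $\theta$ are appended. If $\tau$ is confined, covers $\mathbf s$, and is defined on at most $Q-kt$ nodes, then*

$$
X_t^\theta(\mathbf s)=X_t^{\theta'}(\tau\mathbf s).
$$

For $t=0$, this follows from Claim 1 and the preservation of rewards.

For $t\ge1$, do not restrict $\tau$. For each product of cells, choose a *confined* extension covering it. This extension has at most $Q-k(t-1)$ nodes, so the induction hypothesis applies to it. As in Claim 1, the resulting bijection shows that the multisets in (2) are equal. This proves the claim.

**Conclusion.** Apply Claim 2 with $t=R$ to the assignment on the root alone. It is confined by Lemma A.2(4), and $Q-kR\ge1$. We obtain

$$
X_R^\theta(s_j,\ldots,s_j)=X_R^{\theta'}(s_j,\ldots,s_j).
$$

The action distribution at $s_j$ thus does not depend on $\theta_j$.

Draw $\theta$ uniformly. In each copy without landmarks, the policy chooses $\theta_j$ with probability $1/q$. At most $K$ copies contain a landmark. By (A.3), the probability that a cycle is rewarded is at most

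$$
\frac KJ+\frac1q+\frac Td\le\delta.
$$

This bounds the expected reward rate. It remains true after averaging over the seed, so it holds for some fixed $\theta$. ∎

**Proof of the corollary.** Take $B=H$ and a single copy, and remove the clocks. A leaf state now leads to an absorbing goal if $x=\theta$, and to the hub otherwise. The initial state is the hub.

The optimal time to the goal from the hub is $T+3$. From any state, $2(T+3)\le H$ steps suffice.

Confined assignments carry the transitions for $\theta$ to those for $\theta'$. This supplies the base case of Claim 2, whose induction is unchanged. Let $P$ be the probability that one attempt of the returned policy succeeds. Averaging over $\theta$ and the seed gives $\mathbb E[P]\le\delta$. By Jensen's inequality, the expected time to the goal is $(T+3)\,\mathbb E[1/P]\ge(T+3)/\delta$. ∎

### A.4 Theorem 3

We use the following simulation theorem of de Rezende, Nordström, and Vinyals (2016), which builds on Raz and McKenzie (1999) and Bonet et al. (2000).

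> Consider a search problem on $n$ bits whose deterministic decision trees need $D$ queries. Let $m=n^C$ for a sufficiently large absolute constant $C$. Alice holds $n$ indices in $\{1,\ldots,m\}$ and Bob holds $n$ strings of $m$ bits. Their instance consists of the bits that Alice's indices select from Bob's strings. In each step, each player computes a real number, and both learn the result of comparing the two numbers. Every deterministic protocol solving the search problem in this way needs $\Omega(D\log m)$ steps.

**A search problem.** Take the graph of Section A.1, with $d=2^b$ the least power of two at least $4T$. Replace the outgoing edges of each non-leaf $v$ by a complete binary tree of depth $b$, rooted at $v$ and ending at the nodes $v^i$. Call the branching vertices of this tree, including $v$, the vertices *owned* by $v$. All root-to-leaf paths now have length $H\doteq Tb=\Theta(T\log T)$.

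Every owned vertex $u$ has a type $\nu(u)\in\{0,1,\infty\}$, encoded by two input bits, with two encodings for $\infty$. The root is an exception: its type is fixed to $1$.

Suppose that the owner of $u$ is in layer $t$ and that $2^j$ labels lie below $u$ in its tree. Define

$$
z(u)\doteq
\begin{cases}
(T-t-1)/d+\nu(u)2^{-j},&\nu(u)\in\{0,1\},\\
1,&\nu(u)=\infty.
\end{cases}
$$

Set $z=1$ at the leaves. Since $z(\text{root})=T/d\le1/4$, some vertex $u$, with children $u_0,u_1$, violates

$$
z(u)\ge\tfrac12\big(z(u_0)+z(u_1)\big). \tag{A.4}
$$

The search problem is to find such a vertex.

**It needs $\Omega(T)$ queries.** An adversary maintains a confined assignment, starting with $(1,0)$ at the root. When a bit of $u$ is queried, it extends the assignment to the owner $v$ and answers according to these types:

- If $u=v$, the type is $\infty$ when $\alpha_v=0$, and $1$ otherwise.
- If $u\ne v$, the type is the number of labels $i$ below $u$ with $\alpha_v+i\beta_v=0$, written as $\infty$ if it exceeds one.

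Inequality (A.4) holds at $u$ once the assignment includes the owners of $u,u_0,u_1$, where a leaf counts as its own owner. This is immediate for type $\infty$. Otherwise at most $\nu(u)$ labels below $u$ give zero, and there are two cases.

If $j\ge2$, the types of the children sum to at most $\nu(u)$, which gives (A.4).

If $j=1$, the children are nodes $v^i$. By Lemma A.2(1,2), each has value $1$ when $\alpha_v+i\beta_v=0$, and $(T-t-1)/d$ otherwise. Again (A.4) follows.

After at most $Q-4$ queries, the adversary can still add three nodes and so refute any proposed answer. Hence $D\ge Q-3$.

**The MDPs.** Make $m^2$ states for each non-root owned vertex, one for each pair of indices of its two bits. The root has one state, and all leaves are identified with the goal.

At a state of $u$, there is one action for each choice of a state of $u_0$ and a state of $u_1$. If the action is *working*, it moves to these two states with probability $1/2$ each. Otherwise it moves to failure. The family consists of all choices of working actions. Its members have size $H^{O(1)}$.

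Alice's indices select one state for each vertex. She declares working exactly the actions that connect her selected states. Her optimal success probability is $1$.

Bob's strings give a type, and hence a value $z$, to every state. He declares working exactly the actions that satisfy (A.4). By backward induction, his optimal success probability is at most $z(\text{root})\le1/4$.

**The reduction.** A correct deterministic monotone planner has a larger output on Alice's MDP than on Bob's. Whenever a gate has a larger value for Alice, so does one of its two arguments, and one comparison identifies such an argument.

The players descend in this way to an input that is larger for Alice. It belongs to an action that works for her but not for Bob, and so identifies a violation of (A.4). By the simulation theorem, the planner's depth is $\Omega(T\log m)=\Omega(H)$.

For a randomized planner, threshold the output at $5/8$ and take the majority of $H^{O(1)}$ independent copies. The family has $2^{H^{O(1)}}$ members, so some fixed choice of copies separates all of Alice's MDPs from all of Bob's. Thresholding and summation are monotone and add only $O(\log H)$ depth. ∎

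### A.5 Theorem 4

Take a circuit of size $w$, counting inputs. At a constant-factor cost in depth, arrange it as NAND gates in layers $0,\ldots,D$. Each layer is indexed by $\{0,1\}^m$, where $2\le m=O(\log w)$. The output is gate $\mathbf 0$ of layer $0$, and the inputs form layer $D$.

Choose a prime $q\in[100mD,200mD]$. Let $f_t$ be the multilinear extension over $\mathbb F_q$ of the gate values in layer $t$. Let $\omega_t(z,u,v)$ be the multilinear extension of the indicator that gate $z$ has inputs $u,v$. Then

$$
f_t(z)=\sum_{u,v\in\{0,1\}^m}\omega_t(z,u,v)\big(1-f_{t+1}(u)f_{t+1}(v)\big), \tag{A.5}
$$

because both sides are multilinear in $z$ and agree at Boolean points.

The states of the MDP are claims. Its first action claims that $f_0(\mathbf 0)$ is $0$ or that it is $1$. A claim $f_t(z)=x$ is processed in $2m+1$ steps.

The first $2m$ steps perform the sum-check of Lund et al. (1992) on (A.5). In each, the action is a polynomial $\phi$ of degree at most two such that $\phi(0)+\phi(1)$ equals the claimed sum. The environment fixes the next summation variable to a uniform $\rho\in\mathbb F_q$. The new claim is that the remaining sum equals $\phi(\rho)$.

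After these steps, the claim is that the summand at a known point $(u,v)$ equals some $x'$. The last action is a polynomial $\psi$ of degree at most $m$ such that

$$
\omega_t(z,u,v)\big(1-\psi(0)\psi(1)\big)=x'.
$$

The environment draws a uniform $\rho$, and the new claim is $f_{t+1}(u+\rho(v-u))=\psi(\rho)$.

Layer $D$ is reached after $H/2\doteq D(2m+1)+1$ steps. The agent then waits $H/2$ steps, receiving reward $1$ per step if its claim about $f_D$ is true, and the cycle restarts. An action that violates its stated condition leads to an unrewarded wait until the end of the cycle. As in Section A.3, this MDP is unichain and belongs to $\mathcal M(H,H)$.

Supplying the true polynomials keeps a true claim true, so $r_*=1/2$. After a false claim, every permitted polynomial differs from the true one. It therefore agrees with the true one at no more than $2$ points in a sum-check step, or $m$ points in the last step. A false initial claim is thus rewarded with probability at most $5mD/q\le1/20$.

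Every policy with reward rate at least $3/8$ consequently gives probability above $1/2$ to the circuit's true output.

The MDP has description length $2^{O(\log^2w)}$. Only its rewards depend on the circuit's input. Each reward tests a linear combination of the input bits modulo $q$, which takes polynomial size and depth $\operatorname{polylog}w$.

Apply the assumed planner and read its most probable first action. Take a majority over $O(w)$ runs, and fix random bits that succeed on all inputs. We have transformed any circuit of size $w$ and depth $D$ into an equivalent circuit with

$$
\text{size }2^{\operatorname{polylog}w}
\qquad\text{and}\qquad
\text{depth }D^{1-c}\operatorname{polylog}w.
$$

After a constant number $j$ of such transformations, the size is still $2^{\operatorname{polylog}w}$ and the depth is $D^{(1-c)^j}\operatorname{polylog}w$. For $w,D=n^{O(1)}$, a sufficiently large constant $j$ gives depth $O(n^\delta)$. ∎
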